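# Dictionaries without Erroneous Eigenvalues: Extended Dynamic Mode Decomposition for Hyperbolic Maps of Tori

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended Dynamic Mode Decomposition (EDMD) approximates the Koopman operator by least squares on a dictionary of observables. Some of its eigenvalues can be erroneous, and we ask which dictionaries prevent this. We consider smooth hyperbolic maps of the $d$-torus, including expanding maps and all Axiom A diffeomorphisms with strong transversality, in the limit of many data drawn from a smooth positive density. A sequence of dictionaries is *universal* if, for every such map and density, the nonzero EDMD eigenvalues converge with multiplicity to the Ruelle–Pollicott resonances, also under perturbations of the map that tend to zero in $C^\infty$. We first construct an explicit universal sequence in every dimension. For $d\ge2$, we then show that a band-limited sequence has this convergence for all sufficiently strongly hyperbolic maps if and only if its least squares projection is local in position and direction. Finally, we consider single-scale dictionaries, a class that contains Fourier modes, Ulam's method and spectral elements of fixed degree on uniform grids. We prove that a universal single-scale sequence exists if and only if $d$ is odd. The obstruction in even dimensions is a Fredholm index.

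## 1. Introduction

The Koopman operator of a map $F$ sends an observable $u$ to $u\circ F$. Williams, Kevrekidis and Rowley [1] introduced EDMD to approximate its spectrum from snapshot pairs and a finite dictionary. They proved that EDMD becomes a Galerkin method as the amount of data grows. They also exhibited missing and erroneous eigenvalues, and left the choice of the dictionary as an open problem. Since the dynamics are unknown when the dictionary is chosen, a basic form of that problem is whether *one* choice gives the right spectrum for *every* system in a large class.

Korda and Mezić [2] proved strong convergence of the Galerkin operators, which does not exclude erroneous eigenvalues. For hyperbolic systems, the natural limits of the eigenvalues are the Ruelle–Pollicott resonances. Convergence to them is known for analytic expanding maps in one dimension [3, 4, 5], and Wormell [6] proved it on the circle for nonuniform analytic sampling densities. Fourier modes are also adapted to small analytic perturbations of linear Anosov maps [7].

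For general Anosov maps the situation is different. Blank, Keller and Liverani [8] found toral automorphisms for which Ulam's method, a special case of EDMD, has erroneous eigenvalues on arbitrarily fine grids. Convergent schemes therefore add a smoothing step [8, 9]. Other remedies also modify the algorithm, by computing residuals [10, 11], changing the projection [12], or filtering [13]. These works do not decide whether the original algorithm can be made correct through its dictionary alone.

We decide this for smooth hyperbolic maps of tori and smooth positive sampling densities. Convergence will always be required to persist under perturbations of the map that tend to zero in $C^\infty$. There are three results.

1. In every dimension there is an explicit sequence of dictionaries for which EDMD recovers all the resonances and has no other nonzero limit points. It depends on neither the map nor the density.
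2. For $d\ge2$, a band-limited sequence has this property for all sufficiently strongly hyperbolic maps exactly when its projection preserves the position and the direction of an oscillation.
3. If the highest frequency in the dictionary must be comparable to the highest frequency it resolves, then a universal sequence exists in odd dimensions and does not exist in even dimensions.

In the first result, the ratio of these two frequencies may tend to infinity as slowly as one wishes. The hypothesis of the third result is therefore sharp.

Several ingredients come from earlier work. Our convergence estimate adapts the cone decomposition of Baladi and Tsujii [14] and the phase space viewpoint of [15, 16]. Our dictionaries are Naimark dilations of a smooth frequency cutoff, and the pairing of opposite frequencies goes back to Wilson bases [17]. That a nonzero index obstructs almost commuting finite rank projections is an argument of Halmos [18], and the special role of even symbols in odd dimensions is familiar in index theory [19]. The main new step is a converse to the convergence estimate: we deduce the locality of an arbitrary single-scale projection from information about eigenvalues alone.

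Sec. 2 states the theorems and proves the convergence estimate. Sec. 3 constructs the dictionaries. Sec. 4 proves the converse, and Sec. 5 derives the obstruction in even dimensions. Sec. 6 discusses the scope of the results. Two auxiliary lemmas are proved in the appendices.

## 2. EDMD and the Koopman Resonances

We define the class of systems in Sec. 2.1 and state the results in Sec. 2.2. In Sec. 2.3 we prove the estimate behind all the positive statements.

The state space is $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Inner products $\langle u,v\rangle=\int\bar uv\,dx$ and unmarked norms refer to $L^2(dx)$. We write $J_t$ for the Fourier truncation to $|k|\le t$, and $\operatorname{Op}(a)=a(x,D/N)$ with $D=-i\nabla$. We use the standard semiclassical calculus [20] with small parameter $1/N$. A family of operators is *negligible* if its norm from $H^{-m}$ to $H^m$ is $O(N^{-m})$ for every $m$. Finally,
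$$\mathcal X=\mathbb T^d\times(\mathbb R^d\setminus0),\qquad \mathbb P=\mathbb{RP}^{d-1}.$$
The *projective image* of $(x,\xi)\in\mathcal X$ is $(x,[\xi])\in\mathbb T^d\times\mathbb P$.

### 2.1. Hyperbolic Maps and Their Resonances

Let $F$ be a $C^\infty$ local diffeomorphism of $\mathbb T^d$, and let $\mathcal K_Fu=u\circ F$. This operator moves oscillations according to the relation
$$z=(F(x),\eta)\ \longrightarrow\ z'=(x,DF(x)^T\eta).$$
We call $F$ *hyperbolic* if there is a continuous function $Q$ on $\mathcal X$, a real quadratic form in $\xi$, such that $Q(z')>Q(z)$ whenever $z\to z'$. This is a condition of Lewowicz's type [21].

Expanding maps are hyperbolic, with $Q$ positive definite. So are all Axiom A diffeomorphisms with strong transversality, in particular Anosov and Morse–Smale diffeomorphisms (compare [22]). To see this, write $z'=\Phi z$. A covector with bounded $\Phi$-orbit annihilates the tangent spaces of the stable and unstable manifolds, so it is zero. By compactness there is $m$ with $\max_{|j|\le m}|\Phi^jz|\ge2|z|$, where $|z|$ is the length of the covector. Iterating gives $\sum_{|j|\le n}(|\Phi^jz|^2-|z|^2)>0$ for a suitable large $n$. This sum telescopes to $Q(\Phi z)-Q(z)$ for a quadratic form $Q$.

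We say that $F$ has *rate* $\gamma>0$ if the following data exist. The closed sets $C_\pm\subset\mathcal X$ are invariant under $\xi\mapsto t\xi$ for $t\ne0$, and their interiors cover $\mathcal X$. The continuous function $r>0$ satisfies $r(x,t\xi)=|t|r(x,\xi)$. Whenever $z\to z'$,
$$\begin{aligned}
z\in C_+&\implies z'\notin C_-\ \text{ and }\ r(z')\ge e^\gamma r(z),\\
z'\in C_-&\implies r(z')\le e^{-\gamma}r(z).
\end{aligned}\tag{1}$$
In that case $F^m$ and all its smooth conjugates have rate $m\gamma$.

Every hyperbolic map has a rate. Choose $\varepsilon>0$ with $Q(z')-Q(z)\ge4\varepsilon\mu$, where $\mu=\max(|z|,|z'|)^2$, and set
$$C_\pm=\{\pm Q\ge-\varepsilon|\xi|^2\},\qquad r^2=\max(|Q|,\varepsilon|\xi|^2).$$
If $z\in C_+$, then $Q(z')\ge3\varepsilon\mu$. Hence $z'\notin C_-$ and $r(z')^2=Q(z')\ge r(z)^2+2\varepsilon\mu$. Since $r(z)^2\le C\mu$, the first line of (1) follows. The second is symmetric.

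For hyperbolic $F$, the series $\sum_{n\ge0}\zeta^{-n-1}\mathcal K_F^n$ continues meromorphically to $\zeta\in\mathbb C\setminus0$, as an operator from smooth functions to distributions. A proof is contained in Proposition 4. Its poles are the *resonances* of $F$. The multiplicity of a resonance is the rank of the residue.

For example, let $F$ be a hyperbolic automorphism. For trigonometric polynomials $u,v$ and large $n$, we have $\langle v,\mathcal K_F^nu\rangle=(2\pi)^{-d}\int\bar v\int u$. By density, the only resonance is $1$, and it is simple. The same holds for every smooth conjugate of $F$.

### 2.2. Consistent Dictionaries

Consider a sequence of dictionaries with finite dimensional spans $V_N\subset L^2$, and a smooth positive sampling density $\rho$. Let $\Pi_N$ be the orthogonal projection of $L^2(\rho\,dx)$ onto $V_N$. In a basis $\{\psi_k\}$ of $V_N$, the large data limit of EDMD is [1]
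$$\mathbf K_N(F)=\mathbf G^{-1}\mathbf A,\qquad \mathbf G_{lk}=\langle\psi_l,\rho\psi_k\rangle,\qquad \mathbf A_{lk}=\langle\psi_l,\rho\,\mathcal K_F\psi_k\rangle .$$
This matrix represents $\Pi_N\mathcal K_F$ on $V_N$.

We say that a sequence of spectra *converges to the resonances* if the following holds whenever $r_0>0$ is not the modulus of a resonance. For large $N$, the eigenvalues of modulus greater than $r_0$ can be matched bijectively, with multiplicity, to the resonances of modulus greater than $r_0$, with errors tending to zero. This excludes both missing and erroneous eigenvalues.

The dictionaries are *consistent at $F$* if the spectrum of $\mathbf K_N(F_N)$ converges to the resonances of $F$ whenever $F_N\to F$ in $C^\infty$. They are *universal* if they are consistent at every hyperbolic map, for every smooth positive $\rho$.

**Theorem 1.** *Let $d\ge1$ and $\omega(N)\to\infty$. The dictionaries (6) below are universal. They have $O(N^d)$ elements and contain the Fourier modes with $|k|\le N$. Their elements have $L^2$ mass $O(N^{-\infty})$ at frequencies above $N\omega(N)$.*

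*For a fixed hyperbolic map, each resonance is approximated with error $O(N^{-\infty})$. Moreover, for smooth $\phi$, the spectral component of $\Pi_N\phi$ belonging to the eigenvalues near a resonance converges as a distribution to the residue applied to $\phi$.*

The dictionaries are *single-scale* if $1\in V_N$ and
$$\lim_{c\to0}\limsup_{N\to\infty}\|(I-\Pi_N)J_{cN}\|=0,\qquad \lim_{C\to\infty}\limsup_{N\to\infty}\|(I-J_{CN})\Pi_N\|=0.\tag{2}$$
These conditions do not depend on $\rho$. They follow from Jackson and Bernstein inequalities of any order $s>0$, namely $\|(I-\Pi_N)u\|\le CN^{-s}\|u\|_{H^s}$ and $\|\Pi_Nu\|_{H^s}\le CN^s\|u\|$. The second condition makes some $J_{CN}$ injective on $V_N$, so $\dim V_N=O(N^d)$.

The dictionaries are *band-limited* if $\operatorname{ran}J_{cN}\subset V_N\subset\operatorname{ran}J_{CN}$ for fixed $0<c<C$. They are *local* if
$$\|\operatorname{Op}(a)\Pi_N\operatorname{Op}(b)\|=O(N^{-\infty})\tag{3}$$
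whenever the supports of $a,b\in C_c^\infty(\mathcal X)$ have disjoint projective images.

**Theorem 2.** *Let $d\ge2$ and fix a smooth positive $\rho$. For band-limited dictionaries the following are equivalent.*

*(a) They are local.*

*(b) There is $\gamma_0$ such that they are consistent at every hyperbolic map with a rate greater than $\gamma_0$.*

*(c) For some hyperbolic automorphism $A$ and infinitely many $m\geq1$, they are consistent at every smooth conjugate of $A^m$.*

*For single-scale dictionaries, (c) implies that the left side of (3) tends to zero.*

Condition (b) gives consistency for every hyperbolic system once the sampling interval is long enough.

**Theorem 3.** *Universal single-scale dictionaries exist on $\mathbb T^d$ if and only if $d$ is odd. More precisely:*

*(i) If $d$ is odd, there are universal band-limited dictionaries. For a fixed hyperbolic map they approximate each resonance with error $O(N^{-\infty})$.*

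*(ii) Let $d$ be even. Fix any single-scale dictionaries, any smooth positive $\rho$, and any hyperbolic automorphism $A$. For every sufficiently large $m$ there are a smooth conjugate $F$ of $A^m$, Anosov diffeomorphisms $F_N\to F$ in $C^\infty$, and $r_0>0$ with the following property. For infinitely many $N$, the matrix $\mathbf K_N(F_N)$ has at least two eigenvalues of modulus at least $r_0$, counted with multiplicity, although $F$ has only one resonance.*

### 2.3. Convergence of Filtered Koopman Operators

A *filter* is a family $B_N$, uniformly bounded on $L^2$, such that for some $0<c<C$ the operators
$$(B_N-I)J_{cN},\qquad J_{cN}(B_N-I),\qquad B_N(I-J_{CN}),\qquad(I-J_{CN})B_N$$
are negligible. For band-limited dictionaries, $\Pi_N$ is a filter. Two of the four operators vanish. The other two are negligible, after changing $c$ and $C$, because $\Pi_N^*=\rho\Pi_N\rho^{-1}$ and $\rho$ is smooth.

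A family $B_N$ has *spread* $\sigma\ge0$ if $\operatorname{Op}(a)B_N\operatorname{Op}(b)$ is negligible for all $a,b\in C_c^\infty(\mathbb T^d\times\mathbb R^d)$ with the following property: no $(x,\xi)\in\operatorname{supp}b$ has $(x,t\xi)\in\operatorname{supp}a$ with $e^{-\sigma}\le|t|\le e^\sigma$.

**Proposition 4.** *Let $F$ have rate $\gamma$. Then the meromorphic continuation in Sec. 2.1 exists. Let $B_N,B_N'$ be filters with spreads satisfying $\sigma+\sigma'<\gamma$, let $F_N\to F$ in $C^\infty$, and let $E_N$ be negligible. Then the spectrum of*
$$T_N=B_N\mathcal K_{F_N}B_N'+E_N$$
*converges to the resonances of $F$. The total spectral projection near a resonance converges to the residue in norm from $H^m$ to $H^{-m}$, for some $m$. If $F_N=F$, each resonance is approximated with error $O(N^{-\infty})$.*

*Proof.* **Decomposition of phase space.** Fix $\kappa>0$ with $5\kappa<\gamma-\sigma-\sigma'$. Choose finite families of smooth real functions $\chi_\alpha(x)$ and $g_\beta(\xi)$, the latter homogeneous of degree zero, with $\sum\chi_\alpha^2=\sum g_\beta^2=1$. Take them so fine that each set $\operatorname{supp}\chi_\alpha\times\operatorname{supp}g_\beta$ lies in $C_{e}$ for a sign $e=e_{\alpha\beta}$, and $\log(r/|\xi|)$ is within $\kappa$ of a constant $c_{\alpha\beta}$ on it.

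Choose smooth $\vartheta_j$ on $\mathbb R$ with $\sum_{j\ge0}\vartheta_j^2=1$. Here $\vartheta_0$ is supported in $(-\infty,1]$, and the other $\vartheta_j$ are translates of one function, supported in $[j-1,j+1]$. For $\iota=(\alpha,\beta,j)$ put
$$f_\iota(\xi)=g_\beta(\xi)\,\vartheta_j\!\Big(\frac{\log|\xi|+c_{\alpha\beta}}\kappa\Big),\qquad P_\iota=f_\iota(D)\chi_\alpha .$$
The zero mode is assigned to one $\beta$ with $j=0$. Then $\sum P_\iota^*P_\iota=I$.

The index $\iota$ has *level* $\ell=e_{\alpha\beta}j$ and *frequency* $\lambda=e^{\kappa j}$. Each level contains a bounded number of indices. For $j\ge1$ we have $|\log r-\kappa j|\le2\kappa$ on $S_\iota=\operatorname{supp}\chi_\alpha\times\operatorname{supp}f_\iota$. By (1), no transition $z\to z'$ leads from $S_\iota$ to $S_{\iota'}$ when $j,j'\ge1$ and $\ell'\le\ell$. This remains true, with a uniform margin, if the two sets are first enlarged by the dilations allowed by the spreads.

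**Two estimates.** Write $\mathcal K_N=\mathcal K_{F_N}$. For a large constant $C_1$, every $m$, and all large $N$, we claim that
$$\|P_{\iota'}\mathcal K_NP_\iota^*\|\le C_m(\lambda+\lambda')^{-m}\qquad\text{if }\ell'\le\ell,\tag{4}$$
$$\|P_{\iota'}(T_N-\mathcal K_N)P_\iota^*\|\le C_m(N+\lambda+\lambda')^{-m}\qquad\text{if }\ell'\le\ell\ \text{ or }\ \min(\lambda,\lambda')\le N/C_1.\tag{5}$$

The Fourier matrix entries in (4) are integrals with phase $k\cdot F_N(x)-l\cdot x$. By the preceding paragraph, homogeneity and compactness, the gradient of this phase is at least $c(\lambda+\lambda')$ on the support of the amplitude when $j,j'\geq1$. The same bound holds if one of $j,j'$ is zero and the other is large. Integration by parts gives (4), since only polynomially many modes occur.

The same argument shows that $\mathcal K_N$ changes the size of a frequency by a bounded factor, up to rapidly decaying errors. So if $\min(\lambda,\lambda')\le N/C_1$, both filters act as the identity up to negligible errors, and (5) follows.

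Now let $\ell'\le\ell$. If $\max(\lambda,\lambda')\ge C_1N$, then one of $P_{\iota'}B_N$ and $B_N'P_\iota^*$ is $O((\lambda+\lambda')^{-\infty})$, and (4) handles the term $\mathcal K_N$. In the remaining case both frequencies are comparable to $N$. The operators $P_\iota,P_{\iota'}$ then form bounded families of semiclassical pseudodifferential operators with compactly supported symbols. The operator $\mathcal K_N$ transports microsupports along $z\to z'$, and the filters enlarge them only by the allowed dilations. The resulting set stays a fixed distance from the microsupport of $P_{\iota'}$. This proves (5).

**A weighted sequence space.** For $s\ge1$, let $\mathcal H_s$ consist of the sequences $(u_\iota)$ in $L^2$ with $\sum e^{-2s\ell}\|u_\iota\|^2<\infty$. Put $\mathsf Pu=(P_\iota u)$ and $\mathsf P^*(u_\iota)=\sum P_\iota^*u_\iota$. For some $m=m(s)$, these maps are bounded from $H^m$ to $\mathcal H_s$ and from $\mathcal H_s$ to $H^{-m}$. Write
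$$\mathsf K=\mathsf P\mathcal K_F\mathsf P^*=\mathsf U+\mathsf R,\qquad \mathsf T_N=\mathsf PT_N\mathsf P^*=\mathsf U_N+\mathsf R_N,$$
where $\mathsf U$ and $\mathsf U_N$ contain the blocks with $\ell'>\ell$.

All blocks are uniformly bounded on $L^2$. Schur's test therefore gives $\|\mathsf U\|,\|\mathsf U_N\|\le Ce^{-s}$ on $\mathcal H_s$, with $C$ independent of $s$. By (4), $\mathsf R$ is compact and maps $\mathcal H_s$ boundedly into every $\mathcal H_{s'}$. By (5), each block of $\mathsf T_N$ converges in norm to that of $\mathsf K$. Dominated convergence now shows that $\mathsf R_N\to\mathsf R$ in norm, and that $\mathsf U_N$ and its adjoint converge strongly.

**Identification of the spectra.** The analytic Fredholm theorem makes $(\zeta-\mathsf K)^{-1}$ meromorphic for $|\zeta|>Ce^{-s}$. Since $\mathsf P^*\mathsf P=I$, the operator $\mathsf P^*(\zeta-\mathsf K)^{-1}\mathsf P$ continues the series of Sec. 2.1. Letting $s\to\infty$ gives the continuation to $\mathbb C\setminus0$.

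If $\mathsf E$ is the Riesz projection of $\mathsf K$ at an eigenvalue in this region, the residue is $\mathsf P^*\mathsf E\mathsf P$. It has the same rank as $\mathsf E$, for two reasons. First, $\operatorname{ran}\mathsf E\subset\operatorname{ran}\mathsf K$, where $\mathsf P\mathsf P^*$ is the identity, so $\mathsf P^*$ is injective on $\operatorname{ran}\mathsf E$. Second, $\mathsf K$ maps finitely supported sequences into $\mathsf PC^\infty$, so $\mathsf E\mathsf PC^\infty=\operatorname{ran}\mathsf E$.

The operators $\mathsf T_N=\mathsf P(T_N\mathsf P^*)$ and $T_N=(T_N\mathsf P^*)\mathsf P$ have the same nonzero eigenvalues and multiplicities, because $T_N$ is smoothing. Their spectral projections are related by the same formula as above.

**Convergence.** Given $r_0$, choose $s$ with $Ce^{-s}<r_0/2$. Then $\mathsf W_N(\zeta)=(\zeta-\mathsf U_N)^{-1}\mathsf R_N$ converges in norm to $\mathsf W(\zeta)=(\zeta-\mathsf U)^{-1}\mathsf R$, uniformly for $|\zeta|\ge r_0$. Consider the identity
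$$(\zeta-\mathsf T_N)^{-1}=(\zeta-\mathsf U_N)^{-1}+(I-\mathsf W_N)^{-1}\mathsf W_N(\zeta-\mathsf U_N)^{-1}.$$
The first term is holomorphic. The second converges in norm, locally uniformly away from the resonances. Hence no eigenvalues accumulate elsewhere, and the Riesz projections converge in norm. Their ranks are eventually equal to the limiting ranks.

Finally let $F_N=F$. Fix $s_0$ with $Ce^{-s_0}<r_0/2$ and take $s>s_0$. We have
$$\mathsf W_N-\mathsf W=(\zeta-\mathsf U_N)^{-1}\big[\mathsf R_N-\mathsf R+(\mathsf U_N-\mathsf U)\mathsf W\big].$$
By (5), $\mathsf R_N-\mathsf R$ is $O(N^{-\infty})$, and so is $\mathsf U_N-\mathsf U$ restricted to indices with $\lambda\le\sqrt N$. The operator $\mathsf W$ maps into both $\mathcal H_{s_0}$ and $\mathcal H_{2s}$, so its part with $\lambda>\sqrt N$ has norm $O(N^{-(s-s_0)/2\kappa})$ on $\mathcal H_s$. Near a resonance $\mu$ of multiplicity $p$ we have $\|(I-\mathsf W(\zeta))^{-1}\|\le C_s|\zeta-\mu|^{-p}$. The eigenvalue error is therefore $O(N^{-(s-s_0)/2\kappa p})$, and $s$ is arbitrary. ∎

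For convergence in $|\zeta|>r_0$ alone, it suffices that $\|E_N\|_{H^{-m}\to H^m}\to0$ for one $m$ depending on $r_0$. To see this, absorb $\mathsf PE_N\mathsf P^*$ into $\mathsf R_N$.

## 3. Two Choices of the Dictionary

A smooth frequency cutoff is a filter of spread zero, but it is not a projection. We turn it into one by adding an auxiliary component to each partly damped Fourier mode. The two constructions below differ in where these components are placed. Table 1 compares them with the standard choices.

| Dictionary | Highest frequency | Universal? |
|---|---|---|
| Fourier modes; fixed degree elements on uniform grids | essentially $O(N)$ | no, for $d\ge2$ (Sec. 4.3) |
| Any single-scale dictionary, $d$ even | essentially $O(N)$ | no (Sec. 5) |
| The dictionary of Sec. 3.2, $d$ odd | $O(N)$ | yes |
| The dictionary of Sec. 3.1, any $d$ | essentially $N\omega(N)$ | yes |

*Table 1. Dictionaries that resolve frequencies of order $N$.*

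### 3.1. A Dictionary for Every Dimension

Fix smooth $f,g\ge0$ on $\mathbb R^d$ with $f^2+g^2=1$, where $f=1$ for $|\xi|\le1$ and $f=0$ for $|\xi|\ge2$. Choose integers $\Lambda=\Lambda_N\to\infty$ with $\Lambda^{\Lambda^d+1}\le\min(N,\omega(N))$ for large $N$. Choose smooth real functions $\theta_1,\dots,\theta_{\Lambda^d}$ with $\sum\theta_q^2=1$, supports of diameter $O(1/\Lambda)$, and derivatives of order $m$ bounded by $C_m\Lambda^m$. The dictionary is
$$\psi_k(x)=\big(f(k/N)+g(k/N)\,w(x)\big)e^{ik\cdot x},\quad|k|\le3N,\qquad w(x)=\sum_{q=1}^{\Lambda^d}\theta_q(x)\,e^{iN\Lambda^qx_1}.\tag{6}$$
Each small region thus has its own carrier frequency.

*Proof of Theorem 1.* The statements about size and frequency content are immediate from (6). Let $F_N\to F$ with $F$ hyperbolic, and expand $\mathbf G$ and $\mathbf A$ using (6).

In $\mathbf G$, every term with one carrier, or with two different carriers, has frequency at least $N$. It is therefore $O(N^{-\infty})$. The terms with equal carriers are summed using $\sum\theta_q^2=1$.

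In $\mathbf A$, a term containing a carrier has phase gradient
$$DF_N(x)^T(k+N\Lambda^qe_1)-(l+N\Lambda^{q'}e_1),$$
where one of the two shifts may be absent. If one is absent, or if $q\ne q'$, the larger shift dominates. If $q=q'$, the amplitude contains $\theta_q(x)\theta_q(F_N(x))$, so its support approaches the set of fixed points of $F$. At a fixed point $DF^T-I$ is invertible, since $z\to z$ would contradict $Q(z')>Q(z)$. In every case, the gradient is bounded below by a constant times the largest shift. Each integration by parts gains a factor $O(1/N)$, so all these terms are $O(N^{-\infty})$.

Identify coefficient vectors with trigonometric polynomials, put $J=J_{3N}$, and write $f,g$ for $f(D/N),g(D/N)$. Up to a common constant factor and negligible errors, we have shown that
$$\mathbf G=J\widetilde GJ,\qquad\mathbf A=f\rho\,\mathcal K_{F_N}f,\qquad\text{where}\quad\widetilde G=f\rho f+g\rho g\ge\min\rho .$$
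The operator $\widetilde G$ is an elliptic semiclassical pseudodifferential operator. Hence $B_N=\widetilde G^{-1}f\rho$ is pseudodifferential and microsupported in $|\xi|\le2$. It is microlocally the identity on $|\xi|<1$, where $\widetilde G$ and $f\rho$ both agree with $\rho$. So $B_N$ is a filter of spread zero.

Since $(I-J)B_N$ is negligible, $\mathbf GJB_N=f\rho$ up to a negligible error. Therefore $\mathbf G^{-1}\mathbf A$, extended by zero, equals $B_N\mathcal K_{F_N}f$ up to a negligible error. Proposition 4 gives the statements about eigenvalues.

For smooth $\phi$, the coefficient vector of $\Pi_N\phi$ is $J_N\phi+O(N^{-\infty})$. Its spectral component $u_N$ converges in some $H^{-m}$ to the residue applied to $\phi$. The corresponding observable is $fu_N+wgu_N$. The first term has the same limit. The second has polynomially bounded norm and frequencies above $N$, up to $O(N^{-\infty})$, so it tends to zero as a distribution. ∎

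Two extensions follow from this proof.

*Finite data.* Suppose $\mathbf G$ and $\mathbf A$ are replaced by averages over $M$ independent snapshot pairs. The summands are bounded by a power of $N$. By Hoeffding's inequality and the Borel–Cantelli lemma, the resulting error is almost surely smaller than any prescribed power of $N$ if $M\ge N^p$ with $p$ large enough. By the remark after Proposition 4, polynomially many snapshots therefore suffice for the spectrum in $|\zeta|>r_0$. The exponent may depend on $F$, $\rho$ and $r_0$.

*Small noise.* The block estimates are linear in $\mathcal K_{F_N}$, so they survive averaging. Convergence to the resonances therefore also holds for the stochastic Koopman operators of random maps that tend to $F$ in $C^\infty$, uniformly in the noise variable. No relation between the noise level and $N$ is needed.

### 3.2. A Band-Limited Dictionary in Odd Dimensions

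We now place the auxiliary component of the frequency $\xi$ at a moderately higher frequency in the same direction. The direction is undefined at $\xi=0$. The following lemma, proved in App. A, repairs this defect, and it is the only place where we use that $d$ is odd.

**Lemma 5.** *Let $d$ be odd and fix $o\in\mathbb P$. There are $n_0$ and unital $*$-homomorphisms $\Phi_k:C(\mathbb P)\to\mathbb C^{n_0\times n_0}$, $k\in\mathbb R^d$, such that $k\mapsto\Phi_k(\tau)$ is smooth for smooth $\tau$, and*
$$\Phi_k(\tau)=\operatorname{diag}\big(\tau([k]),\tau(o),\dots,\tau(o)\big)\qquad\text{for }|k|\ge1/8 .$$

Fix a small $\delta>0$ and then a large $R$. For each $k\in\mathbb R^d/\mathbb Z^d$ we will construct an orthogonal projection $P(k)$ on $\ell^2(k+\mathbb Z^d)$, whose standard basis we denote by $e_\xi$. Its entries $p_n(\xi)=P(\xi+n,\xi)$ will be smooth in $\xi\in\mathbb R^d$. With $C$ depending only on $d$, it will satisfy:

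- **(P1)** $Pe_\xi=e_\xi$ for $|\xi|\le R$, and $Pe_\xi=0$ for $|\xi|\ge CR$.
- **(P2)** $P(\xi',\xi)=0$ unless $\xi'$ is within $C\delta R$ of $\xi$ or of $-\xi$.

#### 3.2.1. The Auxiliary Frequencies

Choose smooth real $\chi_\alpha$, $\alpha\ge0$, with supports of diameter less than $1$ and with $\sum\chi_\alpha^2=1$ on $|\xi|\le R+1$. Let $\chi_0$ equal $1$ on $|\xi|\le1/6$ and be supported in $|\xi|\le1/4$. For $\alpha\ge1$, require that $\xi/|\xi|$ vary by at most $\delta$ on $\operatorname{supp}\chi_\alpha$. Apart from $O_\delta(1)$ supports near the origin, we may assume that each unit cube meets at most $C$ supports. Also choose smooth real $\tau_\beta$ on $\mathbb P$ with $\sum\tau_\beta^2=1$ and supports of diameter at most $\delta$.

For a constant $\Gamma$ to be fixed, let
$$Z(\xi)=\big(R+\Gamma(R-|\xi|)\big)\frac{\xi}{|\xi|}.$$
Give each label $\alpha\ge1$ the *target* $Z(\xi_\alpha)$, for some $\xi_\alpha\in\operatorname{supp}\chi_\alpha$. Give each label $(\beta,i)$, $1\le i\le n_0$, a target of length $(\Gamma+1)R$ whose line lies in $\operatorname{supp}\tau_\beta$. A *site* is a point of $3\mathbb Z^d$ of length greater than $R+2+\sqrt d$.

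At least $c(\delta R)^d$ sites lie within $\delta R$ of any target. On the other hand, the number of labels with targets within $2\delta R$ of a given target is at most
$$C(\delta R)^{d-1}(\delta R/\Gamma+1)+O_\delta(1).$$
Indeed, the corresponding $\xi_\alpha$ lie in a cone of angle $C\delta$ and in a shell of thickness $4\delta R/\Gamma$. Fix $\Gamma$ large, depending only on $d$. For large $R$ we can then assign distinct sites to the labels one at a time, each within $\delta R$ of its target.

Choose a smooth real $h$ supported in $[-1,1]^d$ with $\sum_{n\in\mathbb Z^d}h(\xi+n)^2=1$. A label with site $\zeta$ defines the vector $(h(\xi-\zeta))_{\xi\in k+\mathbb Z^d}$. Call these vectors $b_\alpha$ and $b_{\beta,i}$. They are orthonormal and supported in $|\xi|>R+2$. Let $P_b$ be the projection onto their span.

#### 3.2.2. The Projection

Choose smooth $f,g\geq0$ with $f^2+g^2=1$, where $f=1$ for $|\xi|\le R$ and $f=0$ for $|\xi|\ge R+1/2$. For $\xi\in k+\mathbb Z^d$ with $0<|\xi|\le R+1$, and for $2\le i\le n_0$, put
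$$a_\xi=\sum_{\alpha\ge1}\chi_\alpha(\xi)b_\alpha+\chi_0(\xi)\sum_\beta\tau_\beta([\xi])b_{\beta,1},\qquad c_i=\sum_\beta\tau_\beta(o)b_{\beta,i},\qquad v_\xi=f(\xi)e_\xi+g(\xi)a_\xi .$$
No $\chi_\alpha$ is nonzero at two points of $k+\mathbb Z^d$. Hence the $a_\xi$ and $c_i$ are orthonormal, and
$$P(k)=\Big(P_b-\sum_\xi a_\xi a_\xi^*-\sum_ic_ic_i^*\Big)+\sum_\xi v_\xi v_\xi^*\tag{7}$$
is an orthogonal projection. We use (7) when $\operatorname{dist}(k,\mathbb Z^d)>1/8$. It is smooth as $\xi$ crosses $|\xi|=R+1$, since $v_\xi=a_\xi$ there.

For $|k|<1/6$, define the isometry
$$W(k)y=\sum_{\beta,i}\big(\Phi_k(\tau_\beta)y\big)_i\,b_{\beta,i},\qquad y\in\mathbb C^{n_0}.$$
In (7), replace $a_ka_k^*+\sum c_ic_i^*$ by $W(k)W(k)^*$, and take $v_k=e_k$. The range of $W(k)$ is orthogonal to the other $a_\xi$, so the result is again a projection. By Lemma 5, the two definitions agree for $1/8<|k|<1/6$. Thus $P$ is smooth, and (P1) is clear.

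We check (P2) term by term.

- The projection $P_b$ only links frequencies at distance at most $2\sqrt d$.
- The vector $a_\xi$ is supported within $C\delta R$ of $\pm Z(\xi)$. The same is true of $c_i$, with $Z(\xi)$ replaced by a vector of length $(\Gamma+1)R$ on the line $o$.
- The blocks of $WW^*$ are $\Phi_k(\tau_\beta\tau_{\beta'})$. They vanish unless the supports of $\tau_\beta$ and $\tau_{\beta'}$ meet.
- The vector $v_\xi$ links $e_\xi$ to $a_\xi$ only for $R\le|\xi|\le R+1$, and there $|Z(\xi)-\xi|\le\Gamma+1$.

#### 3.2.3. Proof of Theorem 3(i)

Put $L=\lfloor N/R\rfloor$, and identify the Fourier mode $l$ with $e_{l/L}$. The direct sum of the corresponding $P(k)$ is the orthogonal projection
$$\Pi^0_N=\sum_ne^{iLn\cdot x}\,p_n(D/L)$$
on $L^2(dx)$. Let $V_N$ be its range. By (P1), these spaces are band-limited, with constants independent of $\delta$.

Let $\delta\to0$ as $N\to\infty$, so slowly that $R$, the number of nonzero $p_n$, and each fixed $C^m$ norm of the $p_n$ are $O(\log N)$. By (P2), the $n$-th term only links rescaled frequencies that agree up to sign and an error $C\delta$. Composition of symbols with disjoint supports then shows that $\Pi_N^0$ has spread zero. The same formula gives $\|[\Pi_N^0,\rho^{\pm1}]\|\le N^{-1+o(1)}$.

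It remains to include the density. Put $E=\Pi^0_N\rho(I-\Pi^0_N)\rho^{-1}\Pi^0_N$, so that $\|E\|=O(1/N)$. Since $(\Pi_N^0\rho\Pi_N^0)(\Pi_N^0\rho^{-1}\Pi_N^0)=\Pi_N^0-E$, the weighted projection is
$$\Pi_N=(\Pi_N^0\rho\Pi_N^0)^{-1}\Pi_N^0\rho=\Pi_N^0\rho^{-1}\Pi_N^0\sum_{j\ge0}E^j\,\Pi_N^0\rho .$$
Every partial sum has spread zero, being built from finite products of $\Pi_N^0$ and $\rho^{\pm1}$. The remainder after $m$ terms is $O(N^{-m})$. Hence $\Pi_N$ is a filter of spread zero, and Proposition 4 applies with $B_N=B_N'=\Pi_N$. ∎

## 4. Erroneous Eigenvalues and the Locality of the Projection

In this section we prove Theorem 2. The idea is that a hyperbolic map can take a wave of frequency $N$, lower its frequency, and return it to frequency $N$ in another direction after about $\log N$ steps. If $\Pi_N$ sends even a fraction $N^{-C}$ of the outgoing wave back to the incoming one, the loop loses only a bounded factor per step.

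The difficulty is that different loops might cancel. In Sec. 4.1 we build perturbations of the map that single out one step of a loop. In Sec. 4.2 we use them to isolate a whole loop in a trace. Sec. 4.3 completes the proof and gives two examples.

Throughout this section, $d\ge2$ and $\delta_N=N^{-1/(16d)}$. Fix a real $\theta\in C_c^\infty(\mathbb R^d)$, supported in the unit ball, with $\|\theta\|=1$. For $z=(y,\eta)$, define the wave packet
$$\varphi_z(x)=N^{d/4}\,\theta\big(\sqrt N(x-y)\big)\,e^{i\eta\cdot(x-y)} .$$

### 4.1. Rank One Operators from Perturbations of the Map

**Lemma 6.** *Let $G=G_N$ converge in $C^\infty$ to a diffeomorphism. Let $z=(y,\eta)$ and $z'=(y',\eta')$ satisfy*
$$N^{3/4}\le|\eta|\le CN,\qquad \operatorname{dist}(G(y'),y)\le C\delta_N,\qquad|\eta'-DG(y')^T\eta|\le C\delta_N|\eta| .$$
*Let $0\le\chi\le1$ be supported near $y'$ and equal to $1$ on $\operatorname{supp}\varphi_{z'}$, with each $C^m$ norm at most $N^{o(1)}$. Put $e=\eta/|\eta|$ and*
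$$G_{t,s}(x)=G(x)+\chi(x)\big(t+(s\cdot(x-y'))\,e\big),\qquad t,s\in\mathbb R^d .$$
*Then there is a complex measure $\mu$ on $\{|t|+|s|\le C'\delta_N\}$, with total mass zero and total variation at most $C'$, such that*
$$\int\mathcal K_{G_{t,s}}\,d\mu(t,s)=\varphi_{z'}\langle\varphi_z,\cdot\,\rangle+O(N^{-\infty})$$
*in operator norm. All constants are uniform in $z$ and $z'$.*

*Proof.* Let $\Theta(\zeta)=\int\theta(x)e^{i\zeta\cdot x}dx$. Let $\beta$ be a cutoff equal to $1$ near $0$ and supported in the ball of radius $1/2$. With $X=Y/(e\cdot\xi)$, define $b\in C_c^\infty(\mathbb R^{2d})$ by
$$b(\xi,Y)=\theta(\sqrt NX)\,e^{i\eta'\cdot X+i\xi\cdot(y-G(y'+X))}\;\Theta\Big(\frac{\xi-\eta}{\sqrt N}\Big)\,\beta\Big(\frac{\xi-\eta}{|\eta|}\Big).$$
Here $y-G(y'+X)$ is read as a small vector in $\mathbb R^d$. Define $\mu_0$ by $b(\xi,Y)=\int e^{i(t\cdot\xi+s\cdot Y)}d\mu_0$. Its mass is $b(0,0)=0$.

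For $\xi\in\mathbb Z^d$ and $u_\xi(x)=e^{i\xi\cdot x}$,
$$\int u_\xi(G_{t,s}(x))\,d\mu_0=e^{i\xi\cdot G(x)}\,b\big(\chi(x)\xi,\ \chi(x)(e\cdot\xi)(x-y')\big).$$
Wherever the right side is nonzero, the variable $X$ equals $x-y'$. This forces $x\in\operatorname{supp}\varphi_{z'}$, where $\chi=1$. The right side is therefore exactly
$$\varphi_{z'}(x)\,\langle\varphi_z,u_\xi\rangle\,\beta\big((\xi-\eta)/|\eta|\big).\tag{8}$$

To estimate $\mu_0$, set
$$\xi=\eta+\sqrt N\zeta,\qquad \varepsilon=\frac{\sqrt N}{|\eta|}\le N^{-1/4},\qquad Y=\frac W\varepsilon,\qquad t_0=y-G(y'),\qquad s_0=\frac{\eta'-DG(y')^T\eta}{|\eta|}.$$
Then $\sqrt NX=W/(1+\varepsilon e\cdot\zeta)$. On the support of $b$ we have $|\varepsilon\zeta|\le1/2$ and $|W|\le3/2$. The phase of $b$, minus $t_0\cdot\xi+s_0\cdot Y$, equals
$$-\frac{(s_0\cdot W)(e\cdot\zeta)}{1+\varepsilon e\cdot\zeta}-\eta\cdot\big(G(y'+X)-G(y')-DG(y')X\big)-\sqrt N\zeta\cdot\big(G(y'+X)-G(y')\big).$$
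All its derivatives in $(\zeta,W)$ are $O(1+|\zeta|)$. As $\Theta$ is a Schwartz function, $be^{-i(t_0\cdot\xi+s_0\cdot Y)}$ is bounded in the Schwartz space in these variables. Thus $\mu_0$ has bounded total variation. It decays rapidly away from $(t_0,s_0)$, on the scales $N^{-1/2}$ in $t$ and $\varepsilon$ in $s$. In particular, its variation outside $\{|t|+|s|\le C'\delta_N\}$ is $O(N^{-\infty})$.

Restrict $\mu_0$ to this set, and restore zero mass by an atom at the origin. Call the result $\mu$. Removing $\beta$ from (8) changes $\varphi_z$ by $O(N^{-\infty})$. Hence the error in the lemma is $O(N^{-\infty})$ as an operator on $L^\infty$. It is $O(1)$ on $L^1$, because the remaining $G_{t,s}$ are diffeomorphisms with Jacobians bounded below. Interpolation gives the bound on $L^2$. ∎

### 4.2. Isolating a Closed Loop

We need long orbits whose points are well separated. The following lemma is proved in App. B.

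**Lemma 7.** *Let $L$ be a hyperbolic automorphism of $\mathbb T^d$. There is $C$ such that, for every large prime $n$ and every $v\in\mathbb T^d$, the equation $L^nx-x=v$ has a solution for which $x,Lx,\dots,L^{n-1}x$ are at mutual distances at least $e^{-C\sqrt n}$.*

A *cluster* centered at $(y,\eta)\in\mathcal X$ is a function $w=\int\varphi_z\,d\nu(z)$ with $\|w\|\le C$. Here $\nu$ has total variation at most $N^C$, and is carried by points $z=(y',N\eta')$ with $|y'-y|+|\eta'-\eta|\le C\delta_N$.

**Lemma 8.** *Suppose the dictionaries are single-scale and satisfy (c) of Theorem 2. Along some sequence of $N$, let $w'$ and $w$ be clusters whose centers converge to points of $\mathcal X$ with different projective images. Then*
$$\langle w',\Pi_Nw\rangle=O(N^{-1/2}\log^4N).$$
*For band-limited dictionaries the bound is $O(N^{-\infty})$.*

*Proof.* It suffices to show that every subsequence has a further subsequence on which the bound holds. Let the centers of $w'$ and $w$ be $(y^0_N,\eta^0_N)\to(y^0,\eta^0)$ and $(y^1_N,\eta^1_N)\to(y^1,\eta^1)$.

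**An orbit joining the two centers.** Take nonzero vectors $e_-$ and $e_+$ in the stable and unstable subspaces of $A^T$. There is a diffeomorphism $h$ with
$$Dh(y^0)^Te_-=\eta^0,\qquad Dh(y^1)^Te_+=\eta^1 .$$
Indeed, any matrix of positive determinant is the derivative at a given point of a diffeomorphism supported near that point. If $y^0\ne y^1$, the two conditions can be met separately. If $y^0=y^1$, then $\eta^0$ and $\eta^1$ are linearly independent. A single matrix then meets both conditions, after changing the sign of $e_+$ if necessary.

Fix a large $m$ allowed by (c), and put $L=A^m$. Choose a prime $n\in[c\log N,2c\log N]$, with $c>0$ small depending on $m$. Define
$$\xi_j=N\big((L^T)^je_-+(L^T)^{j-n}e_+\big),\qquad0\le j\le n .$$
Then $\xi_j=L^T\xi_{j-1}$, $\xi_0/N\to e_-$ and $\xi_n/N\to e_+$. The choice of $c$ ensures $|\xi_j|\ge N^{4/5}$. For $0<j<n$, the ratio $|\xi_j|/N$ is uniformly as small as we wish, by the choice of $m$.

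Local linear corrections tending to the identity give diffeomorphisms $h_N\to h$ with
$$Dh_N(y_N^0)^T\xi_0=N\eta_N^0,\qquad Dh_N(y_N^1)^T\xi_n=N\eta_N^1 .$$
Apply Lemma 7 with $v=h_N(y_N^0)-h_N(y_N^1)$, and put $x_j=L^{n-j}x$. Compose $h_N$ with a translation so that it sends $y_N^0$ to $x_0$ and $y_N^1$ to $x_n$. Along a subsequence these translations converge. Then $G_N=h_N^{-1}Lh_N$ converges to a smooth conjugate $F$ of $A^m$.

Put $y_j=h_N^{-1}(x_j)$ and $z_j=(y_j,Dh_N(y_j)^T\xi_j)$. For the map $G_N$ we have
$$(y_N^0,N\eta_N^0)=z_0\to z_1\to\dots\to z_n=(y_N^1,N\eta_N^1).$$
The points $y_1,\dots,y_n$ are separated by $e^{-O(\sqrt{\log N})}$. Choose cutoffs $\chi_j$ with disjoint supports, equal to $1$ on balls of radius $N^{-o(1)}$ about $y_j$, and with $C^k$ norms $N^{o(1)}$.

**Extracting the loop from a trace.** Let $\varphi_0$ be any packet occurring in $w'$, and $\varphi_n$ any packet occurring in $w$. For $0<j<n$, let $\varphi_j$ be any translate of $\varphi_{z_j}$ by at most $N^{-1/4}$. Lemma 6 applies to each pair $\varphi_{j-1},\varphi_j$ with the cutoff $\chi_j$. It gives maps $G^j_{\tau_j}$, where $\tau_j=(t_j,s_j)$, and measures $\mu_j$ such that
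$$D_j:=\int\mathcal K_{G^j_{\tau_j}}d\mu_j=R_j+O(N^{-\infty}),\qquad R_j=\varphi_j\langle\varphi_{j-1},\cdot\,\rangle .$$
Let $G_\tau$ be the map obtained by making all $n$ perturbations at once. Their supports are disjoint, so
$$\mathcal K_{G_\tau}=\mathcal K_{G_N}+\sum_{j=1}^n\big(\mathcal K_{G^j_{\tau_j}}-\mathcal K_{G_N}\big).\tag{9}$$

The maps $G_\tau$ converge to $F$ in $C^\infty$, uniformly in all the choices made. Apply consistency at $F$ to a worst choice for each $N$. Since $1\in V_N$, one eigenvalue of $\mathbf K_N(G_\tau)$ is exactly $1$. All the others must then have modulus at most some $\epsilon_N\to0$. As $n\ge c\log N$ and $\dim V_N=O(N^d)$, we get, uniformly,
$$\operatorname{tr}(\Pi_N\mathcal K_{G_\tau})^n=1+O(N^d\epsilon_N^n)=1+O(N^{-\infty}).$$

Insert (9), expand, and integrate against $\mu_1\otimes\dots\otimes\mu_n$. This measure has total variation at most $C^n$, which is polynomial in $N$. Each $\mu_j$ has mass zero, so only the terms containing every index $j$ survive. There are only $n$ factors, so each index occurs exactly once. Hence
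$$\sum_{\sigma\in S_n}\operatorname{tr}\big(\Pi_ND_{\sigma(1)}\cdots\Pi_ND_{\sigma(n)}\big)=O(N^{-\infty}).\tag{10}$$

The left side is the average of $\varepsilon_1\cdots\varepsilon_n\operatorname{tr}(\Pi_N\sum\varepsilon_jD_j)^n$ over all signs $\varepsilon_j=\pm1$. The disjoint supports give $\|\sum\varepsilon_jR_j\|\le2$. Replacing $D_j$ by $R_j$ therefore changes this average by $N^dC^nO(N^{-\infty})=O(N^{-\infty})$. So (10) becomes
$$\sum_\pi\prod_{j=1}^n\langle\varphi_{\pi(j)-1},\Pi_N\varphi_j\rangle=O(N^{-\infty}),\tag{11}$$
where $\pi$ runs over the $n$-cycles of $\{1,\dots,n\}$. This expression is antilinear in $\varphi_0$ and linear in $\varphi_n$. By superposition, (11) also holds with $\varphi_0=w'$ and $\varphi_n=w$, as we assume from now on.

**Bounding the other cycles.** The cycle $j\mapsto j+1$ contributes
$$\langle w',\Pi_Nw\rangle\prod_{0<j<n}\langle\varphi_j,\Pi_N\varphi_j\rangle .$$
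By (2) and the choice of $m$, each factor in the last product has modulus at least $1/2$. Let $\epsilon$ be the largest of the numbers
$$|\langle\varphi_i,\Pi_N\varphi_j\rangle|\ \ (i\ne j),\qquad|\langle w',\Pi_N\varphi_j\rangle|,\qquad|\langle\varphi_i,\Pi_Nw\rangle|,\qquad 0<i,j<n .$$
Any other cycle differs from the main one at $b\ge2$ places, and each place contributes a factor at most $\epsilon$. There are at most $n^b$ such cycles. Divide (11) by the diagonal product, which is at least $2^{-n}$ in modulus. If $n\epsilon\le1/4$, we obtain
$$|\langle w',\Pi_Nw\rangle|\le C\sum_{b\ge2}(2n\epsilon)^b+O(N^{-\infty})\le Cn^2\epsilon^2+O(N^{-\infty}).\tag{12}$$

In the band-limited case, $\Pi_N$ and $\Pi_N^*$ fix the intermediate packets up to $O(N^{-\infty})$. These packets have disjoint supports, and their frequencies are at distance at least $cN$ from those in $w$ and $w'$. Hence $\epsilon=O(N^{-\infty})$.

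In the general case, choose each intermediate $\varphi_j$ independently and uniformly from a family of $cN^{1/2}$ allowed translates with disjoint supports. Such a family exists because $d\ge2$. By Bessel's inequality, each of the numbers defining $\epsilon$ has mean square $O(N^{-1/2})$. So some choice gives $\epsilon^2\le Cn^2N^{-1/2}$. In both cases (12) proves the lemma. ∎

### 4.3. The Criterion and Two Examples

*Proof of Theorem 2.* Assume (a), and let $c,C$ be the constants of the filter $\Pi_N$. Microlocally, $\Pi_N$ is the identity below frequency $cN$ and zero above $CN$. Between these frequencies it only links points with the same projective image. It therefore has spread $\sigma=\log(C/c)$, and Proposition 4 gives (b) with $\gamma_0=2\sigma$.

The conjugates of $A^m$ have rate proportional to $m$, so (b) implies (c).

Now assume (c) for single-scale dictionaries, and let $a,b$ be as in (3). For unit vectors $u_0,v_0$, put $u=\operatorname{Op}(b)u_0$ and $v=\operatorname{Op}(a)^*v_0$. We use the resolution of the identity
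$$u=(2\pi)^{-d}\int_{\mathbb T^d\times\mathbb R^d}\varphi_z\,\langle\varphi_z,u\rangle\,dz .$$
Up to $O(N^{-\infty})$, the integral may be restricted to those $z=(y,N\eta)$ with $(y,\eta)$ in a small fixed neighborhood of $\operatorname{supp}b$. Cut this neighborhood into $O(\delta_N^{-2d})=O(N^{1/8})$ boxes of side $\delta_N$. Each box contributes a cluster of norm at most $\|u\|$. Decompose $v$ in the same way.

Apply Lemma 8 to a worst pair of clusters for each $N$, passing to subsequences on which the centers converge. This gives
$$\|\operatorname{Op}(a)\Pi_N\operatorname{Op}(b)\|=O(N^{1/4}\cdot N^{-1/2}\log^4N)\to0 .$$
In the band-limited case the bound is $O(N^{-\infty})$, which is (a). ∎

We illustrate the criterion with uniform $\rho$ and any $d\ge2$. Both of the following dictionaries are single-scale. Both violate (c), so neither is universal.

*Fourier modes.* Let $\Pi_N=J_N$, and let $\chi,\chi'$ be functions of $x_1$ with disjoint supports. Then $\langle\chi'e^{iNx_1},J_N\chi e^{iNx_1}\rangle$ converges to a constant multiple of
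$$\iint\frac{\overline{\chi'(s)}\,\chi(t)}{1-e^{-i(s-t)}}\,ds\,dt .$$
This is nonzero for suitable $\chi$ and $\chi'$. The projection thus changes position.

*Discontinuous spectral elements.* Take tensor product polynomials of fixed degree on a uniform grid of $N^d$ boxes. Degree zero is Ulam's method. In one variable,
$$\Pi_Ne^{ikx}=\sum_jc_j(k/N)e^{i(k+jN)x},$$
with $c_j$ continuous and independent of $N$. For $0<t<1$ we have $c_0(t)>0$, since the cell averages do not vanish. Also $c_j(t)\ne0$ for some $j\ne0$, since an exponential is not piecewise polynomial. So $\Pi_N$ links the rescaled frequencies $(t,t,0,\dots,0)$ and $(t+j,t,0,\dots,0)$ with limiting amplitude $c_j(t)c_0(t)\neq0$. The projection thus changes direction.

## 5. Even Dimensions and the Fredholm Index

We now prove Theorem 3(ii). Suppose its conclusion fails. Since $1$ is always an EDMD eigenvalue, the dictionaries then satisfy (c). In Sec. 5.1 we show that $\Pi_N$ must almost commute with every order zero operator whose symbol is even. In Sec. 5.2 we show that this is impossible.

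### 5.1. Almost Commuting with Even Symbols

Let $S$ be a classical pseudodifferential operator of order zero, independent of $N$, whose principal symbol satisfies $s(x,-\xi)=s(x,\xi)$. We claim that
$$\|[S,\Pi_N]\|\to0.\tag{13}$$

Take $f\in C_c^\infty(\mathbb R^d)$ equal to $1$ near $0$. Since $\|[S,f(D/N)]\|\to0$, it suffices to treat $Y=\Pi_N-f(D/N)$. The limits (2) also hold with the factors in the opposite order, because $\Pi_N^*=\rho\Pi_N\rho^{-1}$. So, given $\varepsilon>0$, there is $q\in C_c^\infty(\mathbb R^d\setminus0)$ with $0\le q\le1$ and
$$\limsup_{N\to\infty}\|Y-q(D/N)^2\,Y\,q(D/N)^2\|\le\varepsilon .$$

Choose smooth real $q_i$ on $\mathbb T^d\times\mathbb P$ with $\sum q_i^2=1$. Let their supports have diameter at most $\delta$, each meeting a number of others that is bounded independently of $\delta$. Put $Q_i=\operatorname{Op}(qq_i)$ and $\mathsf Qu=(Q_iu)_i$. Then $\mathsf Q^*\mathsf Q=q(D/N)^2+o(1)$.

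Because $s$ is even, it is a function on $\mathbb T^d\times\mathbb P$. It is therefore within $C\delta$ of a constant $s_i$ on $\operatorname{supp}q_i$. With $\mathsf s=\operatorname{diag}(s_i)$, the symbol calculus gives
$$\|\mathsf QS-\mathsf s\mathsf Q\|+\|S\mathsf Q^*-\mathsf Q^*\mathsf s\|\le C\delta+o(1).$$
Consequently
$$[S,Y]=\mathsf Q^*[\mathsf s,\mathsf QY\mathsf Q^*]\mathsf Q+O(\varepsilon+\delta)+o(1).$$
The inner commutator has blocks $(s_i-s_j)Q_iYQ_j^*$. If the supports of $q_i$ and $q_j$ are disjoint, the block tends to zero by Theorem 2. The remaining blocks are $O(\delta)$, and there are boundedly many in each row and column. Letting $N\to\infty$, and then $\delta,\varepsilon\to0$, proves (13).

### 5.2. An Even Symbol with Nonzero Index

Since $d$ is even, the spinor space splits into two halves of equal dimension, which we identify. Clifford multiplication from one half to the other is then a square matrix $c(\xi)$. It is linear in $\xi$ and unitary for $|\xi|=1$.

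Choose a smooth projection valued function $e(x)$ whose range is a bundle $E$ with $\int_{\mathbb T^d}\operatorname{ch}(E)\ne0$. For instance, pull back the Bott bundle by a map $\mathbb T^d\to S^d$ of degree one. An operator with symbol
$$c(\xi/|\xi|)\otimes e(x)+I\otimes(I-e(x))$$
has the same index as the chiral Dirac operator twisted by $E$. By the Atiyah–Singer theorem [23], this index is $\pm\int\operatorname{ch}(E)\ne0$. The square $S$ of this operator has twice that index. Its symbol $c(\xi/|\xi|)^2\otimes e+I\otimes(I-e)$ is even. So (13) holds for $S$ and for $S^*$, with $\Pi_N$ acting componentwise.

Replacing $S$ by $S^*$ if necessary, assume that its index is negative. After adding a finite rank operator, $S$ is bounded below but not surjective. This preserves (13), since $\Pi_N$ and $\Pi_N^*$ converge strongly to $I$.

By (13), $\Pi_NS$ is uniformly bounded below on $\operatorname{ran}\Pi_N$ for large $N$. This space is finite dimensional, so $\Pi_NS$ has a uniformly bounded inverse on it. Given any $v$, solve $\Pi_NSu_N=\Pi_Nv$ with $u_N\in\operatorname{ran}\Pi_N$. The $u_N$ are bounded, and
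$$Su_N=\Pi_Nv+[S,\Pi_N]u_N\to v .$$
The range of $S$ is closed, so $S$ is surjective. This contradiction proves Theorem 3(ii). ∎

## 6. Conclusions

For smooth hyperbolic maps of tori and smooth positive sampling densities, erroneous eigenvalues are not inherent in EDMD. One explicit sequence of dictionaries removes them for all such systems, with no smoothing and no knowledge of the dynamics. For band-limited dictionaries in dimension at least two, locality in position and direction is the exact condition for consistency at all sufficiently strongly hyperbolic maps. At a single scale this condition can be met in odd dimensions. In even dimensions a Fredholm index prevents it.

These results have limits. Consistency includes stability under vanishing perturbations, and Theorem 3(ii) accordingly produces a convergent sequence of maps. We have not shown that this sequence can be taken constant, and a dictionary that is not universal may still work for many individual systems. The constructions are asymptotic, the band-limited one is not explicit, and we make no claim about their efficiency at small $N$. Singular sampling measures, such as those generated by one trajectory on a strange attractor, are not treated.

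## Appendix A. A Smooth Family of Commuting Matrices

We prove Lemma 5. For $d=1$ the space $\mathbb P$ is a point and there is nothing to prove, so let $d\ge3$ be odd.

We use the following theorem of Segal [24]; see also [25]. Let $X$ be a finite connected CW complex with base point $o$. Let $F_n(X)$ be the space of unital $*$-homomorphisms $C(X)\to\mathbb C^{n\times n}$, included in $F_{n+1}(X)$ by adding evaluation at $o$. Then the homotopy groups of $\varinjlim F_n(X)$ are the reduced connective $K$-homology groups $\widetilde{ku}_*(X)$.

The coefficients of $ku$ are $\mathbb Z$ in even nonnegative degrees and zero otherwise. Also, $\widetilde H_p(\mathbb P;\mathbb Z)=0$ for even $p$. Since $d-1$ is even, the Atiyah–Hirzebruch spectral sequence gives $\widetilde{ku}_{d-1}(\mathbb P)=0$. Hence the map from the sphere $|k|=1/16$ that sends $k$ to evaluation at $[k]$ extends over the ball. By compactness, the extension takes values in some $F_{n_0}(\mathbb P)$.

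Embed $\mathbb P$ in some $\mathbb R^l$, and apply these homomorphisms to the coordinate functions. We obtain continuous commuting Hermitian matrices $A_1(k),\dots,A_l(k)$ with joint spectrum in $\mathbb P$. They have the required diagonal form for $|k|\ge1/16$. It remains to make them smooth while keeping them commuting.

Mollify on the ball $|k|\le1$ to get smooth Hermitian $B_1,\dots,B_l$, which are diagonal for $|k|\ge1/12$. Suppose inductively that these are within $\eta$ of the $A_j$, and that $B_1,\dots,B_{j-1}$ commute with all of them. Let $\mu$ be the least eigenvalue of $B_j$, let $\gamma_i$ be the successive gaps between its eigenvalues, and let $E_i$ be the spectral projection above the $i$-th gap. The projection $E_i$ is smooth where $\gamma_i>0$, and $B_j=\mu+\sum\gamma_iE_i$.

Put $\varepsilon=\sqrt\eta$. Choose smooth real $\tilde\mu,\tilde\gamma_i$ within $3\varepsilon$ of $\mu,\gamma_i$, with $\tilde\gamma_i$ supported in $\{\gamma_i>2\varepsilon\}$. Choose smooth cutoffs $\omega_i$ equal to $1$ on $\{\gamma_i\ge2\varepsilon\}$ and supported in $\{\gamma_i>\varepsilon\}$. Replace $B_j$ by $\tilde\mu+\sum\tilde\gamma_iE_i$. To each later matrix apply all the commuting linear maps
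$$Y\mapsto Y-\omega_i\big(E_iY(I-E_i)+(I-E_i)YE_i\big).$$

The later matrices now commute with $E_i$ wherever $\tilde\gamma_i\ne0$, and hence with the new $B_j$. The earlier commutation relations persist, since the $E_i$ commute with $B_1,\dots,B_{j-1}$. Diagonal matrices remain diagonal. The commutators were $O(\eta)$, so the blocks removed across gaps larger than $\varepsilon$ are $O(\eta/\varepsilon)$. The total change is therefore $O(\sqrt\eta)$.

After $l$ steps we have a smooth commuting family, as close as we wish to the original. In the shell $1/12<|k|<1/8$ both families are smooth and diagonal, so a cutoff interpolates back to the original. The joint spectrum of the resulting family $B(k)$ lies in a tubular neighborhood of $\mathbb P$. If $\pi$ is the retraction of this neighborhood onto $\mathbb P$, set $\Phi_k(\tau)=(\tau\circ\pi)(B(k))$. For smooth $\tau$, this is smooth in $k$, by Fourier inversion applied to a compactly supported extension of $\tau\circ\pi$. ∎

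## Appendix B. Separated Orbits

We prove Lemma 7. The solutions form a coset of the finite group $H=\ker(L^n-I)$. Its order $|\det(L^n-I)|$ grows exponentially with $n$. Choose a solution $x$ uniformly at random.

For $0<k<n$, the difference $L^{i+k}x-L^ix$ is uniformly distributed on a coset of the $L$-invariant group $H_k=(L^k-I)H$. Since $n$ is prime, the kernel of $L^k-I$ on $H$ is $\ker(L-I)$. Hence $|H_k|\ge e^{cn}$ for large $n$.

By expansivity, there is $c_1>0$ such that $0$ is the only point whose entire orbit stays within $c_1$ of $0$. Put $t=\lceil\sqrt n\rceil$ and $\varepsilon=c_1\|L\|^{-t}/10$. Let $\Sigma$ be a maximal $4\varepsilon$-separated subset of $H_k$.

Assign to each $y\in H_k$ a sequence of points of $\Sigma$ lying within $4\varepsilon$ of $y,L^ty,\dots,L^{(t-1)t}y$. If two points receive the same sequence, their orbits stay within $8\varepsilon\|L\|^t<c_1$ for a full period, so the points coincide. Thus $|\Sigma|^t\ge|H_k|$, and $|\Sigma|\ge e^{c\sqrt n/2}$.

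The translates of $H_k\cap B(0,2\varepsilon)$ by the points of $\Sigma$ are disjoint, so this set has at most $|H_k|/|\Sigma|$ elements. A coset of $H_k$ meets $B(0,\varepsilon)$ in at most that many points. The probability that two of the points $x,\dots,L^{n-1}x$ are closer than $\varepsilon$ is therefore at most $n^2e^{-c\sqrt n/2}$. This is less than $1$ for large $n$. ∎
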